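\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\Err}{\mathsf{ERR}}
\newcommand{\E}{\mathbb E}
\newcommand{\Nmax}{N_{\max}}
\newcommand{\RAP}{\textup{\textsc{RAP}}}
\newcommand{\CERO}{\textup{\textsc{CERO}}}
\allowdisplaybreaks

\title{The Minimax Value of Cross-Epoch Rollout Allocation\\ for RL Post-Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross-epoch schedulers for RL post-training divide one rollout budget among prompts and epochs. Their existing guarantees concern surrogate utilities and do not say how many prompts end up solved. We answer that question in a model where pass rates are unknown and react to training. Let $B$ be the budget, $K$ the number of epochs, $d$ the number of corrections the learner can need, and $L$ the generalized Lorenz curve of the base pass rates. The minimax fraction of unsolved prompts is the $K$-th iterate of $u\mapsto L^{-1}(ud/B)$ started at $u=1$. For every pass-rate distribution and every $K$, this holds up to absolute constants in the budget and the error, under explicit size conditions. One scheduler attains it without estimating any pass rate. If pass rates have a power-law tail with exponent $\alpha\le1$, the error is of order $(d/B)^{\alpha(1-(\alpha/(1+\alpha))^K)}$, so each epoch improves the scaling exponent. For linear autoregressive policies with a margin, the same law gives the error of the trained policy, and no training algorithm beats it by more than a factor $O(K)$ in budget. We also show that schedulers driven by reward variance, including CERO, have the worst-case rate of uniform allocation. Finally, relative to adaptive pacing, equal per-epoch budgets lose a factor $\Theta(K)$ in the worst case, and the best preset schedule loses $\Theta(\log K)$.
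\end{abstract}

\section{Introduction}
Generating rollouts is a major cost of reinforcement learning (RL) with verifiable rewards. GRPO \citep{shao} gives the same number of rollouts to every prompt in every epoch. It therefore keeps paying for prompts that the model has mastered, while the hardest prompts may never produce a correct response to learn from.

\citet{zong-a} proposed treating the rollouts of an entire run as one budget, to be divided across prompts and epochs. Their scheduler, \CERO, ranks prompts by posterior reward variance, and its regret is bounded for a fixed concave utility. They name the nonstationarity caused by training as a limitation of this analysis. \citet{zong-b} allow the utilities to drift, but evaluate all allocations on the same realized path. The question behind both papers thus remains: when the allocation changes what the model learns, how small an error can $B$ rollouts and $K$ epochs buy, and which scheduler achieves it?

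We study this question under two assumptions on training. Each prompt has an unknown base pass rate that stays available to the sampler, and the learner needs at most $d$ corrections in total. The dynamics are otherwise arbitrary. Both assumptions provably hold for a group-relative learner on linear autoregressive policies with a margin.

The answer is a one-dimensional recursion. If a fraction $u$ of the prompts is unsolved, one more epoch reduces it to the fraction $u'$ that solves $L(u')=ud/B$, where $L(u')$ is the total pass rate of the hardest $u'$ fraction. The scheduler that attains this, Retire-and-Pace (\RAP), drops a prompt at its first success and treats the remaining prompts equally. It sets each epoch's budget from the number of corrections seen in the previous epoch.

We make three contributions. First, we prove upper and lower bounds that match up to absolute constants, for every pass-rate distribution and every number of epochs (Theorem~\ref{thm:main}). The lower bound allows the scheduler to adapt from prompt to prompt inside an epoch. Second, for linear autoregressive policies we turn the upper bound into a guarantee on training and test error, and we extend the lower bound to all training algorithms (Theorem~\ref{thm:linear}). In this model, earlier work covers one rollout per prompt and fully sequential sampling. We obtain the trade-off for all $K$. Third, we evaluate the two main design choices of cross-epoch scheduling. Scores that treat success and failure symmetrically lose the entire worst-case gain from additional epochs (Theorem~\ref{thm:symmetric}). Adaptive pacing gains a factor $\Theta(K)$ over uniform pacing and $\Theta(\log K)$ over any preset schedule (Theorem~\ref{thm:pacing}).

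\subsection{Related Works}
\paragraph{RL Rollout Optimization}
Existing methods filter groups with constant rewards \citep{yu}, solve a knapsack problem within a batch \citep{li}, minimize gradient variance \citep{nguyen}, or maximize the posterior probability of a success \citep{wang}. \citet{jiang} repeatedly move rollouts to high-variance prompts and derive a speedup that grows with the number of rounds under a Pareto model of reward variance. Their analysis is based on gradient magnitudes and gives no lower bound for other schedulers. Power-law tails of pass rates are documented by \citet{schaeffer}.

\paragraph{Rollout Complexity of Post-Training}
Two papers are closest to ours. \citet{mousavi} study linear autoregressive policies with margin $\gamma$. Write $q$ for the $\varepsilon$-quantile of the base pass rates. They reach error about $\varepsilon$ with $\widetilde O(1/(\gamma^2q\varepsilon))$ reward queries when each prompt is queried once, and with $\widetilde O((1/q+1/\varepsilon)/\gamma^2)$ queries when a prompt can be queried sequentially. They show that both rates are minimax optimal up to logarithms. We use their policy class, and their idea of trying the current policy before the base policy. \citet{rajaraman} use $O(\log(1/\varepsilon))$ phases of boosting to reduce the rollout cost from $\widetilde O(dC/\varepsilon)$ to $\widetilde O(dC+d/\varepsilon)$, where $d$ is the dimension of the class and $C$ is a coverage coefficient. These bounds do not determine the optimal cost for a given number of epochs, or how to pace a budget.

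\paragraph{Online Allocation and Limited Adaptivity}
Dual methods for online allocation \citep{agrawal,balseiro} take the values of future requests to be unaffected by past allocations. Our upper bound instead follows the sample-and-prune principle of \citet{clarkson} and \citet{lattanzi}. Trade-offs with exponent $1/K$ are known for multi-pass linear programming \citep{assadi} and for multi-distribution learning \citep{haghtalab}. The latter lower bound hides layers of increasing difficulty, as ours does. Our special case of equal pass rates is an analogue of these results. Exponents that converge geometrically in the number of rounds also arise in batched bandits \citep{perchet,gao}. To our knowledge, the recursion for a general distribution, the pacing rule that makes it tight uniformly in $K$, and the separations of Section~\ref{sec:comparison} are new.

\section{Problem Formulation}\label{sec:formulation}
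As in \citet{zong-a}, there are $M$ prompts $x_1,\ldots,x_M$, $K$ epochs, and a budget of $B$ rollouts with binary rewards. In each epoch a \emph{scheduler} visits each prompt at most once, in an order it may choose adaptively. Just before visiting $x_i$ in epoch $k$, it fixes the group size $N_{i,k}$, using all earlier rewards and its own randomness. It then observes the $N_{i,k}$ rewards. On every sequence of rewards it must satisfy
\[
\sum_{k=1}^K\sum_{i=1}^M N_{i,k}\le B .
\]
We treat a per-prompt cap $\Nmax$ separately, in Proposition~\ref{prop:cap}.

Rewards come from a \emph{training process}, whose pass rates may depend on the whole past. A group is \emph{effective} if it contains both a success and a failure. We call it \emph{corrective} if its first rollout fails and a later one succeeds. Every corrective group is effective. Given a distribution function $F$ on $[0,1]$ and an integer $d\ge1$, a process is \emph{admissible} if the following hold under every scheduler.

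\begin{assumption}[base pass rates]\label{as:floor}
Hidden numbers $p_1,\ldots,p_M$ are drawn i.i.d.\ from $F$. Conditionally on them and on the past, each rollout on $x_i$ other than the first in its group succeeds with probability at least $p_i$.
\end{assumption}

\begin{assumption}[finite capacity]\label{as:capacity}
At most $d$ groups are corrective during the run.
\end{assumption}

Assumption~\ref{as:floor} holds on-policy if training never takes a pass rate below its initial value. It can always be enforced by drawing all but the first rollout of a group from the frozen base model. Assumption~\ref{as:capacity} is a mistake bound. When $d\ll M$, it says that learning transfers across prompts.

A prompt is \emph{solved} once one of its rollouts succeeds. The scheduler minimizes
\[
\Err:=\frac1M\,\bigl|\{i: x_i\text{ is unsolved after epoch }K\}\bigr| .
\]

\subsection{Linear Autoregressive Policies}\label{sec:linear}
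In the following model of \citet{mousavi}, both assumptions hold and $\Err$ bounds the error of the final policy. A response is a string $y=(y_1,\ldots,y_T)$ over a finite vocabulary, and each prompt $x$ has one correct response $y^*=y^*(x)$. The policy is
\[
\pi_w(y_t\mid x,y_{<t})\propto\exp\langle w,\phi(x,y_{<t},y_t)\rangle,\qquad \|\phi\|_2\le1 .
\]
The instance has \emph{margin} $\gamma$ if some unit vector $w^*$ satisfies
\[
\langle w^*,\phi(x,y^*_{<t},y^*_t)-\phi(x,y^*_{<t},v)\rangle\ge\gamma
\quad\text{for all $x$, $t$ and tokens }v\ne y_t^* .
\]
A base policy $\pi^{\rm base}$ is available through sampling, and the numbers $p_i=\pi^{\rm base}(y^*(x_i)\mid x_i)$ are i.i.d.\ from $F$.

The \emph{pairwise learner} starts at $w=0$. The first rollout of a group is the greedy decoding $\hat y$ of $\pi_w$, with a fixed rule for ties. The other rollouts come from $\pi^{\rm base}$. After a corrective group, the learner finds the first position $t$ where $\hat y$ differs from $y^*$ and sets
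\begin{equation}\label{eq:update}
w\leftarrow w+\nabla\log\pi_w(y_t^*\mid x,y^*_{<t})-\nabla\log\pi_w(\hat y_t\mid x,y^*_{<t}).
\end{equation}
This is a group-relative gradient step on one success and one failure. It coincides with the early-update perceptron of \citet{collins}. The learner stores every verified response. After epoch $K$ it applies \eqref{eq:update} to stored responses until greedy decoding reproduces all of them. This replay needs only teacher-forced passes over stored text, and uses no rollouts.

\section{Difficulty Profile and Error Function}\label{sec:profile}
Let $Q(u):=\inf\{t\in[0,1]:F(t)\ge u\}$ be the quantile function of the base pass rates. Define their generalized Lorenz curve and its inverse by
\[
L(u):=\int_0^uQ(s)\,ds,\qquad \psi(t):=\max\{u\in[0,1]:L(u)\le t\}.
\]
For $r>0$, define the \emph{error function} by
\begin{equation}\label{eq:recursion}
\Phi_0(r):=1,\qquad \Phi_k(r):=\psi\bigl(r\,\Phi_{k-1}(r)\bigr).
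\end{equation}
The function $\psi$ is nondecreasing and $\psi(t)\ge\min\{1,t\}$. Hence $\Phi_k(r)$ is positive, nonincreasing in $k$, and nondecreasing in $r$. Since $L$ is convex and $L(0)=0$, we have $L(u/s)\le L(u)/s$ for $s\ge1$. Taking $u=\psi(st)$ gives
\begin{equation}\label{eq:subhom}
\psi(st)\le s\,\psi(t)\qquad(s\ge1).
\end{equation}

\subsection{Theoretical Motivation}
The following calculation is only a heuristic. Suppose a fraction $u$ of the prompts is unsolved, and an epoch spreads $b$ rollouts evenly over them. If a fraction $u'$ is still unsolved afterwards, the policy was wrong on prompts whose base pass rates sum to at least about $ML(u')$. Each received $b/(Mu)$ rollouts, so we expect about $bL(u')/u$ corrections. A run that spreads its $d$ corrections evenly over the budget has $bd/B$ of them in this epoch. Equating the two gives $L(u')=ud/B$, which is \eqref{eq:recursion} with $r=d/B$.

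Corrections need not be spread evenly, however. They may concentrate in the epochs that matter most, and which epochs these are depends on the unknown $F$. The pacing rule below handles this.

\section{Online Rollout Allocation Algorithm}
Algorithm~\ref{alg:rap} states \RAP. It needs an upper bound $d$ on the capacity and no information about $F$.

\paragraph{Allocation across prompts.}
Let $A_k$ be the set of prompts unsolved after epoch $k$. Epoch $k$ divides a budget $b_k$ equally over $A_{k-1}$, and adds one rollout per prompt. All group sizes are fixed when the epoch starts, and the order of the visits is arbitrary.

\paragraph{Cross-epoch budget control.}
Let $D_k$ be the number of corrective groups in epoch $k$, let $D_0=0$, and put $G_k:=D_k+d/K$. The budget is
\begin{equation}\label{eq:pacing}
b_k:=\frac B4\left(\frac{G_{k-1}}{2d}+2^{\,k-K-1}\right).
\end{equation}
The first term follows an epoch that used a large share of the capacity with a proportional share of the budget. The second term reserves rollouts for the final epochs, when little time is left to recover.

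\begin{algorithm}[t]
\caption{Retire-and-Pace (\RAP)}\label{alg:rap}
\begin{algorithmic}[1]
\State \textbf{Input:} number of prompts $M$, epochs $K$, budget $B$, capacity bound $d$
\State $A_0\gets\{1,\ldots,M\}$, $D_0\gets0$
\For{$k=1$ to $K$, stopping if $A_{k-1}=\emptyset$}
  \State Compute $b_k$ by \eqref{eq:pacing} and set $n_k\gets\lceil b_k/|A_{k-1}|\rceil$
  \For{each $i\in A_{k-1}$}
    \State Generate $N_{i,k}=1+n_k$ rollouts on $x_i$ and pass them to the learner
  \EndFor
  \State $A_k\gets\{i\in A_{k-1}:\text{all rollouts on }x_i\text{ failed}\}$
  \State $D_k\gets$ number of corrective groups in epoch $k$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantee}
Our upper bounds use a failure probability $\delta\in(0,1)$ and the size conditions
\begin{equation}\label{eq:size}
B\ge4KM,\qquad d\ge K\log_2(2K/\delta).
\end{equation}
The first asks for an average group size of at least four; \citet{zong-a} use eight. The second can be met by increasing $d$. Put $\tau:=12\ln(14/\delta)/M$. Under \eqref{eq:size} we have $\tau\le32d/M$.

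\begin{theorem}[main result]\label{thm:main}
Let $F$ be any distribution on $[0,1]$ and let $K\ge1$.
\begin{enumerate}
\item[(a)] Assume \eqref{eq:size}. On every admissible process, \RAP\ uses at most $B$ rollouts, and with probability at least $1-\delta$,
\begin{equation}\label{eq:upper}
\Err\le\max\left\{2\,\Phi_K\!\left(\frac{48d}{B}\right),\ \tau\right\}.
\end{equation}
\item[(b)] Assume $\Phi_K(d/(64B))\ge24d/M$. There is an admissible process on which every scheduler, even one that knows $F$, has with probability at least $1/2$
\[
\Err\ge\frac18\,\Phi_K\!\left(\frac{d}{64B}\right).
\]
In this process the rollouts of a group are conditionally i.i.d., pass rates never decrease, and at most $d$ groups are effective.
\end{enumerate}
\end{theorem}

Thus the recursion determines the minimax error down to the level $d/M$, where the remaining prompts are few enough to be learned one at a time. We have not optimized the constants.

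Part (b) concerns schedulers that see only rewards. In the model of Section~\ref{sec:linear} we can allow much more. A \emph{$K$-epoch algorithm} obeys the rules of Section~\ref{sec:formulation} on visits, group sizes and budget, and is otherwise unrestricted. It knows $F$ and $\phi$. It may use each rollout either to sample and verify a response of $\pi^{\rm base}$, or to verify any response it chooses. At the end it outputs one response for each prompt.

\begin{theorem}[policy error]\label{thm:linear}
Consider linear autoregressive instances with margin $\gamma$.
\begin{enumerate}
\item[(a)] Assume \eqref{eq:size} and $d\ge4/\gamma^2$, and run \RAP\ with the pairwise learner. The process is admissible, so \eqref{eq:upper} holds with probability at least $1-\delta$. The final greedy policy is wrong on at most a fraction $\Err$ of the training prompts. If the prompts are i.i.d.\ from a population, then with probability at least $1-\delta$ its error on a fresh prompt is at most
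\[
4\,\Err+\frac{16\,(d\ln(M+1)+\ln(1/\delta))}{M}.
\]
\item[(b)] Let $\gamma^{-2}\ge5K$ and $r=1/(640K\gamma^2B)$, and assume $\Phi_K(r)\ge5/(K\gamma^2M)$. There is a random instance with margin $\gamma$ and base pass rates i.i.d.\ from $F$ on which every $K$-epoch algorithm, with probability at least $1/2$, is wrong on at least a fraction $\Phi_K(r)/8$ of the training prompts.
\end{enumerate}
\end{theorem}

The earlier upper bounds correspond to the two ends of the recursion. With one epoch, $B=O(d/L(\varepsilon)+M)$ gives error $O(\varepsilon+\tau)$. If $r<L(\varepsilon)/(2\varepsilon)$, then each step of \eqref{eq:recursion} halves any value above $2\varepsilon$. So with $K=\lceil\log_2(1/\varepsilon)\rceil$ epochs, $B=O(d\varepsilon/L(\varepsilon)+KM)$ suffices. Since $L(\varepsilon)\ge\varepsilon Q(\varepsilon/2)/2$, taking $M=\widetilde O(d/\varepsilon)$ recovers the two rates of \citet{mousavi} quoted above, up to logarithms and a constant factor in $\varepsilon$. No quantile needs to be known.

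\section{Comparison of Allocation Rules}\label{sec:comparison}
\subsection{Scaling laws}
We first evaluate the recursion for two families of distributions.

\begin{corollary}\label{cor:scaling}
\leavevmode
\begin{enumerate}
\item[(a)] If all base pass rates equal $p>0$, then $\Phi_K(r)=\min\{1,r/p\}^K$. For $32d/M\le\varepsilon\le1/16$, error $\varepsilon$ requires a budget $\Omega(d/(p\,\varepsilon^{1/K}))$, and under \eqref{eq:size} a budget $O(d/(p\,\varepsilon^{1/K}))$ suffices. The constants are absolute.
\item[(b)] Suppose $c_1t^\alpha\le F(t)\le c_2t^\alpha$ on $[0,1]$ for some $\alpha,c_1,c_2>0$, as holds for every $\mathrm{Beta}(\alpha,\beta)$ law. Then for $r\le1$,
\[
\Phi_K(r)=\Theta(r^{a_K}),\qquad a_K:=\alpha\left(1-\Bigl(\frac{\alpha}{1+\alpha}\Bigr)^K\right),
\]
with constants that depend only on $\alpha,c_1,c_2$.
\end{enumerate}
\end{corollary}

In case (b), $\Theta(\log\log(1/r))$ steps are necessary and sufficient to bring $\Phi_K(r)$ within a constant factor of its limit, which has order $r^\alpha$. For $\alpha\le1$, fixed $K$ and a fixed average group size of at least four, the condition of Theorem~\ref{thm:main}(b) holds once $B/d$ is large. The minimax error then has order $(d/B)^{a_K}$. For the $\mathrm{Beta}(1,1)$ prior of \CERO, the exponents are $1/2,3/4,7/8,\ldots$. When $\alpha>1$, the level $d/M$ can be reached first.

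\subsection{Variance scores and rollout caps}
Call a scheduler \emph{symmetric} if, for each value of its random seed, its next decision does not change when all past rewards of any one prompt are complemented. \CERO\ is symmetric. It uses rewards only through the score $ab/((a+b)(a+b+1))$ of a $\mathrm{Beta}(a,b)$ posterior, and complementing the rewards swaps $a$ and $b$. The same holds for the version of \citet{zong-b} with a symmetric prior, and for any rule that uses rewards only through their empirical variance on each prompt.

\begin{theorem}[symmetric scores]\label{thm:symmetric}
Let $\varepsilon=\Phi_1(d/(64B))$ and assume $\varepsilon\ge24d/M$. For every $K$ there is an admissible process on which every symmetric scheduler has $\Err\ge\varepsilon/8$ with probability at least $1/2$.

Conversely, assume \eqref{eq:size} and $B=KMN$ with $N$ an integer. On every admissible process, the uniform allocation $N_{i,k}=N$ has $\Err\le\max\{2\Phi_1(4d/B),\tau\}$ with probability at least $1-\delta$.
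\end{theorem}

A symmetric rule cannot distinguish a prompt that always succeeds from one that always fails. It must therefore pay for the mastered prompts in order to keep trying the hard ones. Table~\ref{tab:rates} summarizes the effect. These are worst-case statements, and they leave room for the gains that variance scores show in experiments.

\begin{table}[t]
\centering
\caption{Worst-case error, when it is above the level $d/M$.}\label{tab:rates}
\begin{tabular}{lcc}
\toprule
Scheduler & All base pass rates equal $p$ & $F=\mathrm{Beta}(1,1)$\\
\midrule
Uniform allocation, any $K$ & $\Theta(d/(pB))$ & $\Theta((d/B)^{1/2})$\\
Best symmetric scheduler, any $K$ & $\Theta(d/(pB))$ & $\Theta((d/B)^{1/2})$\\
\RAP\ with $K$ epochs (optimal) & $(\Theta(d/(pB)))^K$ & $\Theta((d/B)^{1-2^{-K}})$\\
\bottomrule
\end{tabular}
\end{table}

The gain also requires large groups on the last unsolved prompts.

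\begin{proposition}[rollout cap]\label{prop:cap}
Suppose $N_{i,k}\le\Nmax$ is required, with $\Nmax\ge2$. If \RAP\ truncates its groups at $\Nmax$, Theorem~\ref{thm:main}(a) holds with the additional term $2\Phi_1(3d/(M(\Nmax-1)))$ inside the maximum. If $\varepsilon=\Phi_1(d/(4KM\Nmax))\ge24d/M$, then on some admissible process every capped scheduler has $\Err\ge\varepsilon/8$ with probability at least $1/2$.
\end{proposition}

In particular, a cap equal to a constant multiple of the average group size also limits a scheduler to the one-epoch rate.

\subsection{Budget pacing}
A scheduler is \emph{preset} if there are deterministic quotas $\beta_1,\ldots,\beta_K$, with sum at most its budget, such that epoch $k$ never uses more than $\beta_k$ rollouts. The quotas may depend on $F$, $d$ and $M$, and the allocation within an epoch is unrestricted. The scheduler is \emph{uniformly paced} if the quotas are equal. \citet{zong-b} report that adaptive pacing outperforms both a uniform and a preset schedule. We determine the worst-case size of each gap. Let $H_K:=\sum_{n=1}^K1/n$.

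\begin{theorem}[value of pacing]\label{thm:pacing}
\leavevmode
\begin{enumerate}
\item[(a)] Replace \eqref{eq:pacing} by $b_k=B/(2K)$ or by $b_k=B/(2H_K(K-k+1))$. Under \eqref{eq:size}, the first scheduler is uniformly paced and the second is preset. Theorem~\ref{thm:main}(a) holds for them with $48$ replaced by $12K$ and $12H_K$, respectively. Neither needs to know $d$.
\item[(b)] There is an absolute constant $c>0$ with the following property. For all $K$, $\delta$ and $d\ge K\log_2(2K/\delta)$, there are $F$, $M$, $B_0$ and $\varepsilon>0$ such that \RAP\ with budget $B_0$ has $\Err\le\varepsilon$ with probability at least $1-\delta$ on every admissible process. However, every uniformly paced scheduler with budget at most $cKB_0$, and every preset scheduler with budget at most $cH_KB_0$, has $\Err\ge2\varepsilon$ with probability at least $1/2$ on some admissible process.
\end{enumerate}
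\end{theorem}

\section{Conclusion}
For a learner of finite capacity, the minimax error of cross-epoch rollout allocation is an iterate of the inverse Lorenz curve of the base pass rates. Retiring solved prompts gives a polynomial saving with each epoch. Adaptive pacing saves a further factor of up to order $K$. Reward variance alone does not give the first saving, because it does not record whether a prompt always succeeds or always fails.

\paragraph{Limitations.}
We prove Assumption~\ref{as:capacity} for the pairwise learner, which samples from the base model and replays verified responses. We do not prove it for on-policy GRPO with a neural network, where one success need not mean that a prompt has been learned. Theorem~\ref{thm:linear} assumes an exact verifier and a unique correct response. Its lower bound uses a vocabulary exponential in $M$ and leaves a factor $O(K)$ in the budget. For small policy classes, an algorithm that reads the prompts may need fewer epochs. We report no experiments.

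\clearpage
\appendix

\section{Proof of Theorem~\ref{thm:main}(a)}\label{app:upper}
Throughout the appendices we use the Chernoff bounds $\Pr(Z\ge2\mu)\le e^{-\mu/3}$ and $\Pr(Z\le\mu/2)\le e^{-\mu/8}$ for a binomial variable $Z$ with mean $\mu$.

\paragraph{Step 1: Budget feasibility.}
Assumption~\ref{as:capacity} gives $\sum_{k=0}^{K-1}G_k\le2d$ and $\sum_{k=1}^KG_k\le2d$. Hence $\sum_kb_k\le B/2$. Epoch $k$ uses at most $b_k+2M$ rollouts, so the total is at most $B/2+2KM\le B$.

\paragraph{Step 2: Failures are controlled by corrections.}
This step holds for any scheduler. Define
\[
W_k:=\sum_i(N_{i,k}-1)\,p_i,
\]
where the sum is over the prompts visited in epoch $k$ whose group had no success. Consider a visit to $x_i$ with $1+n$ rollouts. Let $X$ be its contribution to $W_k$, and let $Y$ indicate that it is corrective. Condition on the base pass rates, the past, and the first rollout of the group. If that rollout succeeds, then $X=Y=0$. Otherwise, let $f$ be the conditional probability that the other $n$ rollouts all fail. Assumption~\ref{as:floor} gives $f\le e^{-np_i}$, so the conditional expectation of $e^{X/2}2^{-Y}$ is
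\[
fe^{np_i/2}+\frac{1-f}2\le\sqrt f+\frac{1-f}2\le1 .
\]
Multiplying over the visits of epoch $k$ gives $\E[e^{W_k/2}2^{-D_k}]\le1$. By Markov's inequality, $e^{W_k/2}2^{-D_k}\le2^{d/K}$ except with probability $2^{-d/K}\le\delta/(2K)$. Since $2\ln2<3/2$, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:hazard}
W_k\le\tfrac32G_k\quad\text{for all }k.
\end{equation}

\paragraph{Step 3: The one-epoch recursion.}
The next lemma is proved in Appendix~\ref{app:lemma}.

\begin{lemma}[sample Lorenz curve]\label{lem:lorenz}
With probability at least $1-\delta/2$, every set $S$ of at least $\tau M$ prompts satisfies $\sum_{i\in S}p_i\ge M\,L(|S|/(2M))$.
\end{lemma}

Work on the event where both \eqref{eq:hazard} and Lemma~\ref{lem:lorenz} hold. If $|A_K|<\tau M$, we are done. Otherwise the lemma applies to every $A_k$. With $u_k:=|A_k|/(2M)$,
\[
\tfrac32G_k\ge W_k=n_k\sum_{i\in A_k}p_i\ge\frac{b_k}{2Mu_{k-1}}\cdot M\,L(u_k).
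\]
Therefore
\begin{equation}\label{eq:onestep}
u_k\le\psi(r_ku_{k-1}),\qquad r_k:=3G_k/b_k .
\end{equation}

\paragraph{Step 4: Only suffix products matter.}
We claim that $u_K\le\Phi_K(r)$ for any $r>0$ that satisfies
\begin{equation}\label{eq:suffix}
\prod_{k=K-n+1}^Kr_k\le r^n\quad\text{for }n=1,\ldots,K.
\end{equation}
Put $s_0=1$ and $s_k=\max\{1,s_{k-1}r_k/r\}$. We show by induction that $u_k\le s_k\Phi_k(r)$. This is clear for $k=0$. By \eqref{eq:onestep} and \eqref{eq:subhom},
\[
u_k\le\psi\bigl(r_ks_{k-1}\Phi_{k-1}(r)\bigr)\le\psi\bigl(s_k\,r\,\Phi_{k-1}(r)\bigr)\le s_k\Phi_k(r).
\]
Unrolling the definition shows that $s_K$ is the maximum of $1$ and the products $\prod_{k=K-n+1}^K(r_k/r)$. So $s_K=1$ under \eqref{eq:suffix}, which proves the claim.

\paragraph{Step 5: The pacing rule bounds every suffix.}
Let $j=K-n+1$. By \eqref{eq:pacing}, $b_j\ge2^{-n}B/4$, and $G_{k-1}/b_k\le8d/B$ for every $k$. Also $G_K\le2d$. Pairing each $G_{k-1}$ with $b_k$ gives
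\[
\prod_{k=j}^Kr_k=3^n\,\frac{G_K}{b_j}\prod_{k=j+1}^K\frac{G_{k-1}}{b_k}
\le3^n\cdot2^n\,\frac{8d}B\cdot\left(\frac{8d}B\right)^{n-1}=\left(\frac{48d}B\right)^n .
\]
By Step 4, $\Err=2u_K\le2\Phi_K(48d/B)$.\qed

\section{Proof of Lemma~\ref{lem:lorenz}}\label{app:lemma}
Represent $p_i=Q(U_i)$ with $U_i$ i.i.d.\ uniform on $[0,1]$, and let $U_{(j)}$ be the $j$-th smallest. Then
\[
\Pr\bigl(U_{(j)}<j/(2M)\bigr)=\Pr\bigl(\mathrm{Bin}(M,j/(2M))\ge j\bigr)\le e^{-j/6}.
\]
The sum over integers $j\ge\tau M/2=6\ln(14/\delta)$ is at most $7\cdot\delta/14=\delta/2$. Outside these events, a set $S$ of size $m\ge\tau M$ satisfies
\[
\sum_{i\in S}p_i\ge\sum_{m/2<j\le m}Q\Bigl(\frac j{2M}\Bigr)\ge\frac12\sum_{j=1}^mQ\Bigl(\frac j{2M}\Bigr)\ge M\,L\Bigl(\frac m{2M}\Bigr).
\]
Each step uses that $Q$ is nondecreasing.\qed

\section{Proof of Theorem~\ref{thm:main}(b)}\label{app:lower}
We argue for general thresholds, because the later proofs reuse the construction.

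\paragraph{Step 1: The layered process.}
Fix an integer $J\ge1$ and thresholds $1=\varepsilon_0\ge\varepsilon_1\ge\cdots\ge\varepsilon_K$ with $M\varepsilon_K\ge24J$. Put
\[
\rho_k:=L(\varepsilon_k)/\varepsilon_{k-1}.
\]
Independently give each prompt a uniform \emph{block} $c(i)\in\{1,\ldots,J\}$ and a uniform \emph{rank} $U_i\in[0,1]$. Set $p_i=Q(U_i)$ and $S_k:=\{i:U_i\le\varepsilon_k\}$.

A \emph{hit} of block $c$ is a success, in some epoch $k$, on a prompt of block $c$ that lies in $S_k$. At a visit to $x_i$ in epoch $k$, the pass rate is $p_i$ if $i\in S_k$ and block $c(i)$ was not hit at an earlier visit. Otherwise it is $1$. The $n$-th rollout of the visit succeeds if an independent uniform coin $\xi_{i,k,n}$ is at most the pass rate.

Pass rates are at least $p_i$ and never decrease. A group can be effective only if it contains the first hit of a block. So with $J=d$ the process is admissible and has the properties stated in the theorem. Every prompt of $S_K$ in a block that is never hit remains unsolved.

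\paragraph{Step 2: A block with small charge is rarely hit.}
Charge $\rho_kN_{i,k}$ to block $c(i)$ for a visit to $x_i$ in epoch $k$. We claim that, for each block $c$,
\begin{equation}\label{eq:hit}
\Pr\bigl(c\text{ is hit and its total charge is at most }1/8\bigr)\le1/8 .
\end{equation}
Define the \emph{censored run} for $c$ from the same blocks, ranks, coins and scheduler seed. In it, for each $k$, all epoch-$k$ rollouts on prompts of block $c$ in $S_k$ are reported as failures. Everything else follows the rules of Step 1. Call a visit $(i,k)$ of the censored run \emph{lucky} if $c(i)=c$, $i\in S_k$, and $\xi_{i,k,n}\le p_i$ for some $n\le N_{i,k}$.

The real and censored runs make the same decisions up to and including the visit that contains the first hit of $c$. So the event in \eqref{eq:hit} implies that the censored run has a lucky visit at which the accumulated charge of $c$, including that visit, is at most $1/8$.

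We bound the probability of this by revealing the randomness of the censored run gradually. At the start, reveal the seed, all block labels, and the ranks and coins outside block $c$. At a visit $(i,k)$ to block $c$, reveal $\max\{U_i,\varepsilon_k\}$ and the coins of that visit. At the end of epoch $k$, reveal $\max\{U_i,\varepsilon_k\}$ for all other prompts of block $c$. The revealed data determine all rewards so far, and hence the next visit and its group size.

When epoch $k$ starts, $S_{k-1}$ is known. By induction over the revelations, the prompts of block $c$ in $S_{k-1}$ that have not yet been visited in epoch $k$ have conditionally independent ranks, each uniform on $[0,\varepsilon_{k-1}]$. A prompt is visited at most once per epoch. Therefore the next visit $(i,k)$ to block $c$ is lucky with conditional probability $0$ if $i\notin S_{k-1}$, and otherwise with conditional probability at most
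\[
N_{i,k}\cdot\frac1{\varepsilon_{k-1}}\int_0^{\varepsilon_k}Q(u)\,du=\rho_kN_{i,k}.
\]
This is the charge of the visit. Whether the accumulated charge stays at most $1/8$ is known before the outcome of the visit is revealed. Summing over the visits for which it does, the expected number of lucky ones is at most $1/8$. This proves \eqref{eq:hit}.

\paragraph{Step 3: Few blocks are hit.}
Suppose the scheduler always satisfies
\begin{equation}\label{eq:charge}
\sum_{k=1}^K\rho_k\sum_{i=1}^MN_{i,k}\le J/64 .
\end{equation}
Then at most $J/8$ blocks have charge above $1/8$. By \eqref{eq:hit}, the expected number of blocks that are hit is at most $J/8+J/8=J/4$.

\paragraph{Step 4: Many prompts remain unsolved.}
Here we assume only that the expected number of blocks that are hit is at most $5J/16$. The number of prompts of $S_K$ in a given block is binomial with mean $\mu=M\varepsilon_K/J\ge24$. It is at most $\mu/2$ with probability at most $e^{-3}<1/16$. Call a block \emph{bad} if this happens or if it is hit. The expected number of bad blocks is at most $3J/8$. By Markov's inequality, with probability at least $1/2$ there are at least $J/4$ blocks that are not bad. They contain at least $(J/4)(\mu/2)=M\varepsilon_K/8$ prompts of $S_K$. Hence
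\begin{equation}\label{eq:many}
\Pr(\Err\ge\varepsilon_K/8)\ge1/2 .
\end{equation}

\paragraph{Step 5: Choice of thresholds.}
Take $J=d$, $r=d/(64B)$ and $\varepsilon_k=\Phi_k(r)$. By \eqref{eq:recursion}, $\rho_k\le r$ for all $k$. So every scheduler satisfies \eqref{eq:charge}, and \eqref{eq:many} is the claim.\qed

\section{Proof of Theorem~\ref{thm:linear}}
\paragraph{Step 1: Capacity and training error.}
We use the perceptron argument of \citet{novikoff}. The normalizing terms in \eqref{eq:update} cancel, so the increment is
\[
\Delta=\phi(x,y^*_{<t},y_t^*)-\phi(x,y^*_{<t},\hat y_t).
\]
We have $\|\Delta\|_2\le2$ and $\langle w^*,\Delta\rangle\ge\gamma$. Also $\langle w,\Delta\rangle\le0$, because $\hat y_t$ is the greedy token. After $n$ updates, therefore, $n\gamma\le\langle w^*,w\rangle\le\|w\|_2\le2\sqrt n$. So there are at most $4/\gamma^2\le d$ updates, including those made during replay.

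Each corrective group causes an update, which gives Assumption~\ref{as:capacity}. Sampling from $\pi^{\rm base}$ gives Assumption~\ref{as:floor}. Replay terminates, and the final policy is then correct on every solved prompt.

\paragraph{Step 2: Test error.}
We use sample compression \citep{littlestone}. The bound is trivial if $M<2d$, so assume $M\ge2d$. For a sequence $I$ of at most $d$ indices, let $w_I$ be obtained from $0$ by going through these prompts in order and applying \eqref{eq:update} at each greedy mistake. There are at most $(M+1)^d$ sequences, and the final weight vector is one of the $w_I$.

Fix $I$, condition on its prompts, and let $e_I$ be the population error of $w_I$. At least $M/2$ other prompts remain i.i.d. The probability that $w_I$ errs on at most $Me_I/4$ of them is at most $\exp(-Me_I/16)$. By a union bound, with probability at least $1-\delta$, every $I$ with $e_I>16(d\ln(M+1)+\ln(1/\delta))/M$ has training error above $e_I/4$. This proves (a).

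\paragraph{Step 3: A hard instance with margin $\gamma$.}
Let $J=\lfloor1/(5K\gamma^2)\rfloor$, so that $J\ge1/(10K\gamma^2)$. Let $\varepsilon_k=\Phi_k(r)$. Then $M\varepsilon_K\ge24J$, and \eqref{eq:charge} holds because $\rho_k\le r$ and $rB\le J/64$. Draw blocks, ranks and coins as in Appendix~\ref{app:lower}. Let $Z=16(B+M)$. For each block $c$ and each $t\le K$, draw an independent uniform \emph{key} $s_{c,t}\in\{1,\ldots,Z\}$.

Responses have length $K$. The vocabulary consists of two tokens $\mathsf{pad}$ and $\bot$, and all tuples $(c,t,R,s)$ with $c\le J$, $t\le K$, $R\subseteq\{1,\ldots,M\}$ and $s\le Z$. With orthonormal vectors $e_v$ indexed by tokens, put
\[
\phi(x_i,y_{<t},v)=\begin{cases}e_v&\text{if }v=\mathsf{pad},\text{ or }v=(c,t,R,s)\text{ for some }c,s\text{ and }R\ni i,\\0&\text{otherwise.}\end{cases}
\]
These features do not depend on any random choice. Define
\[
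a_{c,t}:=\bigl(c,\ t,\ \{i\in S_t:c(i)=c\},\ s_{c,t}\bigr),\qquad
y_t^*(x_i):=\begin{cases}a_{c(i),t}&\text{if }i\in S_t,\\ \mathsf{pad}&\text{otherwise.}\end{cases}
\]
If the $n$-th rollout of visit $(i,k)$ samples the base policy, it returns $y^*(x_i)$ when $\xi_{i,k,n}\le p_i$, and $(\bot,\ldots,\bot)$ otherwise.

Let $w^\circ=e_{\mathsf{pad}}+2\sum_{c,t}e_{a_{c,t}}$. At position $t$ of prompt $x_i$, the token $\mathsf{pad}$ scores $1$. The token $a_{c(i),t}$ scores $2$ if $i\in S_t$ and $0$ otherwise. All other tokens score $0$. So the correct token wins by at least $1$. Since $\|w^\circ\|_2^2=1+4JK\le\gamma^{-2}$, the instance has margin $\gamma$.

\paragraph{Step 4: No algorithm hits many blocks.}
Count the $M$ final outputs as further responses chosen by the algorithm at the end of epoch $K$, with no charge and no feedback. Define hits and the censored run for block $c$ as in Appendix~\ref{app:lower}. A censored base sample returns $(\bot,\ldots,\bot)$, and a censored chosen response gets reward $0$. Feedback on the other blocks does not involve the ranks, coins or keys of block $c$. The two runs again agree until the first hit of $c$.

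In epoch $k$ of the censored run, feedback on block $c$ involves $y^*(x_i)$ only for $i\notin S_k$. Such a response consists of $\mathsf{pad}$ and tokens $a_{c,t}$ with $t<k$. These tokens are determined by $S_1,\ldots,S_{k-1}$ and the keys $s_{c,1},\ldots,s_{c,k-1}$. So Step 2 of Appendix~\ref{app:lower} applies if we also reveal the other blocks' keys at the start, and $s_{c,k}$ after epoch $k$. It shows that, with probability at most $1/8$, the charge of $c$ is at most $1/8$ and its first hit is a base sample.

A chosen response that hits $c$ in epoch $k$ must contain the key $s_{c,k}$ in its $k$-th token. The censored run through epoch $k$ is independent of this key, and there are at most $B+M$ chosen responses in total. So the first hit of $c$ is a chosen response with probability at most $(B+M)/Z=1/16$.

At most $J/8$ blocks have charge above $1/8$. The expected number of blocks that are hit is thus at most $J/8+J/8+J/16=5J/16$. The output is wrong on every prompt of $S_K$ in a block that is not hit. Step 4 of Appendix~\ref{app:lower} now gives (b).\qed

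\section{Proof of Corollary~\ref{cor:scaling}}
In case (a), $L(u)=pu$ and $\psi(t)=\min\{1,t/p\}$, which gives the formula. If $B\ge96d/(p\varepsilon^{1/K})$, the right side of \eqref{eq:upper} is at most $\varepsilon$. If $B\le d/(1024p\varepsilon^{1/K})$, then $\Phi_K(d/(64B))\ge16\varepsilon$. Theorem~\ref{thm:main}(b) then gives $\Err\ge2\varepsilon$ with probability at least $1/2$.

In case (b), $(u/c_2)^{1/\alpha}\le Q(u)\le(u/c_1)^{1/\alpha}$. With $\theta=\alpha/(1+\alpha)$, it follows that $L(u)=\Theta(u^{1/\theta})$. Hence $|\ln\psi(t)-\theta\ln t|\le C$ on $(0,1]$, for a constant $C$ depending only on $\alpha,c_1,c_2$. Iterating \eqref{eq:recursion},
\[
\bigl|\ln\Phi_K(r)-(\theta+\theta^2+\cdots+\theta^K)\ln r\bigr|\le\frac C{1-\theta}.
\]
Finally, $\theta+\cdots+\theta^K=\alpha(1-\theta^K)=a_K$.\qed

\section{Proofs of Theorem~\ref{thm:symmetric} and Proposition~\ref{prop:cap}}
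Both lower bounds use the layered process with $J=d$ and $\varepsilon_1=\cdots=\varepsilon_K=\varepsilon$.

\paragraph{Step 1: Symmetric schedulers.}
Charge $L(\varepsilon)$ per rollout in every epoch. The total charge is at most $BL(\varepsilon)\le d/64$. In the censored run for block $c$, a prompt of that block returns only ones if $U_i>\varepsilon$, and only zeros otherwise. By symmetry and induction over the visits, the decisions equal those of the run in which all of block $c$ returns only zeros. Given the block labels, they are therefore independent of the ranks and coins of block $c$.

Conditionally on the labels and all decisions, a visit $(i,k)$ to block $c$ is thus lucky with probability at most $N_{i,k}L(\varepsilon)$, which is its charge. So \eqref{eq:hit} holds for these charges. Steps 3 and 4 of Appendix~\ref{app:lower} give the lower bound.

\paragraph{Step 2: Uniform allocation.}
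Work on the event where \eqref{eq:hazard} and Lemma~\ref{lem:lorenz} hold. Let $A$ be the final set of unsolved prompts, and suppose $|A|\ge\tau M$. Since $N\ge4$,
\[
3d\ge\sum_{k=1}^KW_k\ge K(N-1)\sum_{i\in A}p_i\ge\frac{3B}4\,L(\Err/2).
\]
Hence $\Err\le2\psi(4d/B)=2\Phi_1(4d/B)$. This completes the proof of Theorem~\ref{thm:symmetric}.

\paragraph{Step 3: The rollout cap.}
Truncation preserves budget feasibility. Work on the same event, and suppose $|A_K|\ge\tau M$. If no group is truncated, Steps 3--5 of Appendix~\ref{app:upper} apply unchanged. If the groups of epoch $k$ are truncated, then $(\Nmax-1)ML(u_k)\le W_k\le3d$. Since $\Err\le2u_k$, this gives the additional term.

For the lower bound, the first hit of a block requires a triple $(i,k,n)$ with $i$ in that block, $n\le\Nmax$, $U_i\le\varepsilon$ and $\xi_{i,k,n}\le p_i$. Over all blocks, the expected number of such triples is $KM\Nmax L(\varepsilon)\le d/4$. Step 4 of Appendix~\ref{app:lower} applies.\qed

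\section{Proof of Theorem~\ref{thm:pacing}}
\paragraph{Step 1: Upper bounds.}
For both schedules $\sum_kb_k=B/2$, so the quotas $b_k+2M$ sum to at most $B$. Steps 2--4 of Appendix~\ref{app:upper} do not depend on the pacing rule, so it suffices to check \eqref{eq:suffix}. For the first schedule, $r_k=3G_k/b_k\le12Kd/B$. For the second, the AM--GM inequality and $\sum_kG_k\le2d$ give
\[
\prod_{k=K-n+1}^Kr_k\le3^n\left(\frac{2d}n\right)^n\left(\frac{2H_K}B\right)^nn!\le\left(\frac{12H_Kd}B\right)^n .
\]
This proves (a).

\paragraph{Step 2: A distribution for which every suffix matters.}
Set
\[
\eta=(2^{15}K)^{-K},\qquad v_0=1,\qquad v_k=\eta^{K-k+1}v_{k-1},
\]
\[
M=\lceil24d/v_K\rceil,\qquad B_0=4KM,\qquad r=96d/B_0 .
\]
Define $F$ by its quantile function: $Q=r\eta^{k-1-K}$ on $(v_k,v_{k-1}]$ for $k=1,\ldots,K$, and $Q=0$ on $[0,v_K]$. This function is nondecreasing. It is at most $1$, because $r\le v_K\le\eta^K$.

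The value of $Q$ on $(v_k,v_{k-1}]$ equals $rv_{k-1}/v_k$, and its value on $[0,v_k]$ is at most $\eta$ times that. Also $v_k/\eta\le v_{k-1}$. So for $1\le z\le1/\eta$,
\begin{equation}\label{eq:staircase}
(z-1)\,rv_{k-1}\le L(zv_k)\le(z-1+\eta)\,rv_{k-1}.
\end{equation}
The left inequality gives $\psi(rv_{k-1})\le2v_k$. By induction, $\Phi_k(r/2)\le2v_k$. We have $48d/B_0=r/2$ and $\tau\le32d/M\le4v_K$. Theorem~\ref{thm:main}(a) therefore gives the claim about \RAP, with $\varepsilon:=4v_K$.

\paragraph{Step 3: Every preset schedule has an underfunded suffix.}
Let $c=2^{-23}$. Put $B=cKB_0$ in the uniformly paced case and $B=cH_KB_0$ in the preset case. In both cases $cB_0\le B\le KB_0$. A scheduler still obeys its quotas if we raise them. We may thus assume that $\beta_k\ge B/K$ and $\sum_k\beta_k\le2B$, with $\beta_k=B/K$ in the uniformly paced case.

Let $g_n$ be the geometric mean of the last $n$ quotas. We claim that some $n\le K$ satisfies
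\begin{equation}\label{eq:weak}
ng_n\le2^{-20}B_0 .
\end{equation}
In the uniformly paced case, take $n=1$. For the preset case, Carleman's inequality \citep{hardy} states that $\sum_n(a_1\cdots a_n)^{1/n}\le e\sum_na_n$ for nonnegative numbers $a_n$. Applied to the quotas in reverse order, it gives $\sum_{n\le K}g_n\le2eB$. So some $n$ has $ng_n\le2eB/H_K=2ecB_0$, which implies \eqref{eq:weak}.

\paragraph{Step 4: Thresholds that exploit this suffix.}
Put $\lambda_k=B_0/(2^{14}n\beta_k)$ for $k>K-n$, and $\lambda_k=0$ otherwise. Define
\[
z_0=1,\qquad z_k=1+\lambda_kz_{k-1},\qquad \varepsilon_k=z_kv_k .
\]
Since $\lambda_k\le2^9K$, we have $1\le z_k\le(1+2^9K)^K\le1/\eta$. Hence $\varepsilon_k\le v_{k-1}\le\varepsilon_{k-1}$. By \eqref{eq:staircase}, $\rho_k=L(\varepsilon_k)/\varepsilon_{k-1}\le r(\lambda_k+\eta)$. Therefore
\[
\sum_{k=1}^K\rho_k\beta_k\le\frac{rB_0}{2^{14}}+2\eta rB\le\frac{96d}{2^{14}}+192K\eta d\le\frac d{64}.
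\]
So \eqref{eq:charge} holds for the layered process with $J=d$. By \eqref{eq:weak},
\[
z_K\ge\prod_{k>K-n}\lambda_k=\left(\frac{B_0}{2^{14}ng_n}\right)^n\ge64 .
\]
Thus $\varepsilon_K\ge64v_K$, and in particular $M\varepsilon_K\ge24d$. By \eqref{eq:many}, with probability at least $1/2$ we have $\Err\ge8v_K=2\varepsilon$. This proves (b).\qed

\end{document}
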